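# Multi-Armed Bandits with Empirical Self-Information Rewards over Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the informational multi-armed bandit (IMAB) problem, a player samples $K$ unknown memoryless sources and tries to collect as much information as the best of them would supply. This paper studies the problem with no assumption on the alphabets. Since the regret in true self-information is then unbounded, each symbol is rewarded by its self-information under the *empirical* distribution of its arm. The total reward is a lower bound on the true one, and it measures the number of exactly fair bits that Elias's method extracts from the observations. For a known, large horizon $T$ and $2\le K\le T$, the minimax regret over all discrete sources is shown to be of order $Tg(\theta)$, where
$$\theta=\frac{(K-1)\log\log T}{\log T},\qquad g(\theta)=(1+\theta)\log(1+\theta)-\theta\log\theta .$$
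It equals $(1+o(1))Tg(\theta)$ when $\theta\to0$ or $\theta\to\infty$. Thus, uniformly sublinear regret is possible if and only if $K=o(\log T/\log\log T)$, and for fixed $K$ the minimax regret is $(1+o(1))(K-1)T(\log\log T)^2/\log T$.

## I. Introduction

A player in a multi-armed bandit problem repeatedly selects one of $K$ arms and learns only about the arm selected. Its regret after $T$ rounds is the reward lost relative to the best single arm. For independent bounded rewards, the optimal regret is a vanishing fraction of $T$, and its growth is well understood [1].

Weinberger and Yemini [2] introduced the informational version of this problem. Arm $i$ is a memoryless source with an unknown probability mass function (PMF) $p_i$, and a symbol $x$ carries the unobserved reward $-\log p_i(x)$. The main obstacle in their work is the alphabet. Their first algorithm pays for its full size, their second reduces this cost for sources of low entropy, and their third replaces the size by a known lower bound on the nonzero probabilities. This leads to the question of what a player can guarantee when nothing at all is known about the alphabets.

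For the true self-information, no uniform guarantee is possible. Two sources that are uniform on enormous random sets look alike for $T$ rounds, however different their entropies are. But this example concerns information that $T$ observations can neither verify nor put to use. We therefore reward a symbol by $-\log\hat p_i(x)$, where $\hat p_i$ is the current empirical PMF of the arm. The total of this reward never exceeds the total true self-information, and on small alphabets the two are close. It also has an operational meaning: it counts the fair bits that can be produced from the observations without knowing the sources.

A new difficulty then appears. On a large alphabet, the reward of an arm grows as the arm is played, so dividing the rounds equally between two *identical* arms can cause linear regret. The player must commit to one arm after $o(T)$ rounds. To choose it, the player must predict how each arm would behave over $T$ rounds, and this behavior may be governed by symbols that have not yet appeared.

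*Main contributions and paper outline.* Sec. II formulates the problem and relates the reward to fair bits. Sec. III gives an elimination algorithm, and Sec. IV supplies its confidence intervals. The main interval predicts the average reward of $T$ pulls from about $AT/\log T$ samples with error about $e^{-A}$, for $1\le A\le\log\log T$ and every PMF. Sec. V shows that this exponent cannot be improved and deduces the main result, Theorem 8:

| Number of arms (known horizon $T\to\infty$) | Minimax regret |
|---|---|
| $K$ fixed | $(1+o(1))(K-1)\,T(\log\log T)^2/\log T$ |
| $\theta\to0$ | $(1+o(1))\,T\theta\log(1/\theta)$ |
| $\theta\asymp1$ | $\Theta(T)$ |
| $\theta\to\infty$, $K\le T$ | $(1+o(1))\,T\log\theta$ |

The algorithm also has polylogarithmic pseudo-regret, in the original sense of [2], on every fixed instance with finite supports. Sec. VI summarizes the paper, and the proofs are in the appendices.

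*Related work.* Best-arm identification for entropy and channel capacity is studied in [3], [4]. The plug-in entropy estimator is analyzed in [5], [6], and minimax estimators for a given alphabet size appear in [7]–[9]. The extraction of fair bits from a single unknown source is treated in [10], [11].

Our model is a rested bandit with rising rewards [12], a class in which monotone growth alone does not permit sublinear regret [13]. The species-discovery bandit of [14] has decreasing rewards, so it does not force an early commitment.

Extrapolation to a larger sample goes back to Good and Toulmin [15]. For the number of unseen species, $n$ samples allow prediction up to order $n\log n$ [16], [17], and Hao and Orlitsky [18] obtain a similar amplification of the plug-in entropy estimator. The closest work technically is that of Polyanskiy and Wu [19], who use complex analysis to find the optimal species prediction error for a fixed extrapolation ratio, up to logarithmic factors. Our exponent agrees with theirs. Here, however, the ratio grows and the entire error can be as large as $1/\log T$ or more, so logarithmic factors cannot be lost. Laguerre polynomials, which we use, also appear in the extrapolation problem of [20].

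## II. Problem Formulation

Logarithms are natural, $\log_+y=\max\{0,\log y\}$, $y\wedge y'=\min\{y,y'\}$ and $[K]=\{1,\dots,K\}$. The entropy of a PMF $p$ is $H(p)$, and $\hat p_n$ is the empirical PMF of $n$ samples. Unless stated otherwise, implied constants are uniform over instances and policies. They may depend on the fixed parameters $\eta$ and $W$ introduced below.

An instance consists of arbitrary PMFs $p_1,\dots,p_K$ on $\mathbb N$, possibly of infinite entropy. The player knows only $K$ and $T$, and may randomize. The $n$th pull of arm $i$ reveals an independent symbol $X_{i,n}\sim p_i$ and earns
$$\log\frac{n}{|\{l\le n:X_{i,l}=X_{i,n}\}|}\in[0,\log n].$$
Suppose that in $T$ rounds arm $i$ is pulled $N_i$ times and shows the symbol $x$ exactly $N_{i,x}$ times. The total reward is then
$$\mathcal I=\sum_{i\in[K]}\log\frac{N_i!}{\prod_xN_{i,x}!}.$$
Multinomial probabilities are at most one, so $\mathcal I$ is at most the total true self-information for every realization.

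Let $V_p(n)$ be the expected reward of $n$ pulls of an arm with PMF $p$. The regret and the minimax regret are
$$R=\max_iV_{p_i}(T)-\mathbb E\,\mathcal I,\qquad R^*(K,T)=\inf_{\text{policies}}\ \sup_{p_1,\dots,p_K}R .$$
We express the results through $\theta=(K-1)\log\log T/\log T$ and $g(\theta)=(1+\theta)\log(1+\theta)-\theta\log\theta$. The latter is the entropy of a geometric variable with mean $\theta$.

By exchangeability, $V_p(n)-V_p(n-1)=\mathbb EH(\hat p_n)$. If $p$ has at most $S$ symbols, the bias bound $0\le H(p)-\mathbb EH(\hat p_n)\le\log(1+(S-1)/n)$ of [6] gives
$$0\le nH(p)-V_p(n)\le S\log(en). \tag{1}$$

For the operational meaning of $\mathcal I$, fix a deterministic policy. An *extractor* maps the $T$ observed symbols to a finite binary string $\mathbf b$. It is *fair* if, for every instance, $\mathbf b$ is uniform given its length $|\mathbf b|$ and the pull counts $N_1,\dots,N_K$. The following adapts the argument of Elias [10].

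**Proposition 1.** *Every fair extractor satisfies $|\mathbf b|\log2\le\mathcal I$. There is a fair extractor such that, for every instance,*
$$\mathbb E|\mathbf b|\log2\ \ge\ \mathbb E\,\mathcal I-\log\binom{T+K-1}{K-1}-\log4 .$$

For $K\le T$ the subtracted terms are $O(K\log T\wedge T)$, which is $o(Tg(\theta))$. Our regret bounds therefore also describe the number of fair bits lost by not knowing which source to use.

It is convenient to smooth $V_p$. Let $\psi(y)=\mathbb E\log(1+\mathrm{Poi}(y))$, and for $X\sim p$ and real $s,t>0$ put
$$h_p(s)=\log s-\mathbb E\,\psi(sp(X)),\qquad H_t(p)=\frac1t\int_0^th_p(s)\,ds .$$
We call $H_t(p)$ the *entropy at horizon $t$*, and we interpret $tH_t(p)$ as $0$ at $t=0$. Also define
$$\nu(u)=\int_u^1\frac{dv}{v\log\frac1{1-v}},\qquad \Psi(y)=\int_0^1(1-e^{-uy})\,\nu(u)\,du .$$
Note that $0<\nu(u)\le1/u$ on $(0,1)$, and that $u\nu(u)\to1$ as $u\downarrow0$.

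**Lemma 2.** *For every PMF $p$,*
$$H_t(p)=\log t-1-\mathbb E\,\Psi(tp(X)). \tag{2}$$
*The function $t\mapsto tH_t(p)$ is convex, and $0\le H_T(p)-H_t(p)\le\log(T/t)$ for $t\le T$. Moreover, $V_p(n)=nH_n(p)+O(\log2n)$.*

**Lemma 3.** *For every policy and every instance,*
$$R=T\max_iH_T(p_i)-\mathbb E\sum_iN_iH_{N_i}(p_i)+O\big(\sqrt{KT\log T}+K\log T\big). \tag{3}$$

In particular, even a player who knows the PMFs cannot beat the best single arm by more than the error term.

Let $\Delta_i=\max_jH_T(p_j)-H_T(p_i)$ be the gap of arm $i$. If $K\le T^{1-\eta}$ for a fixed $\eta>0$, the two lemmas give
$$R\le\mathbb E\sum_iN_i\Big(\Delta_i+\log\frac T{N_i}\Big)+O\Big(\frac T{\log^2T}\Big). \tag{4}$$
The first term in the sum has the form of the usual pseudo-regret. The second is the price of dividing the rounds among several arms.

## III. An Elimination Algorithm for Empirical Self-Information Rewards

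The second term in (4) requires exploration to stop even when the arms are tied. We therefore combine successive elimination [21] with a deadline $m$. The algorithm also takes as input a rule that computes, from the samples of arm $i$, lower and upper confidence bounds $L_i,U_i$ for $H_T(p_i)$.

**Algorithm 1.**

1. Declare all arms active.
2. In each pass $n=1,\dots,m$:
   - Pull every active arm $i$ once, and update $L_i$ and $U_i$.
   - Let the *leader* $j$ be the first active arm with the largest $L_j$.
   - Deactivate every arm $i\ne j$ with $U_i<L_j$.
3. Pull the last leader in all remaining rounds.

We use the deadline
$$m=\begin{cases}\big\lceil T\log(1/\theta)/\log T\big\rceil,&\theta\le1/e,\\[1mm] \big\lceil T/(K\log(K\log T))\big\rceil,&\theta>1/e.\end{cases} \tag{5}$$
If $K\le T^{1-\eta}$ and $T$ is large, then $T/(K\log T)\le m\le T/K$.

## IV. Confidence Bounds with Extrapolation and Support Estimation

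By (2), estimating $H_T(p)$ amounts to estimating $\mathbb Ee^{-uTp(X)}$ for $u\in(0,1)$. For a sample of size $n$, set
$$a=\frac1{\log T},\qquad k=n-1,\qquad J=\Big\lfloor\frac{\log n-20\log\log T}{2a}\Big\rfloor,\qquad A_n=\frac{2aJk}T .$$
Thus $A_n$ is approximately $n\log n/T$. Let $\sigma(z)=a(1+z)/(1-z)$. For an integer $b\ge0$, let $c_j(b)$ be the coefficient of $z^j$ in $(1-\sigma(z))^b/(1-z)$. Define
$$\phi_r(b)=\begin{cases}(1-r)^b,&0<r\le1,\\[1mm] (1-\rho)\sum_{j<J}\rho^jc_j(b),\quad\rho=\dfrac{r-a}{r+a},&r>1.\end{cases}$$
If the symbol $x$ occurs $n_x$ times in the sample, our estimator is
$$\hat H_n=\log T-1-\frac1n\sum_{x:\,n_x\ge1}n_xF(n_x-1),\qquad F(b)=\int_0^{1\wedge A_n}\big(1-\phi_{uT/k}(b)\big)\nu(u)\,du .$$

**Proposition 4.** *Fix $\eta\in(0,1)$, let $T$ be sufficiently large, and let $T^{\eta/3}\le n\le T$. For every PMF $p$, with probability at least $1-T^{-3}$,*
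$$-e^{-A_n}-\frac1{\log^2T}\ \le\ \hat H_n-H_T(p)\ \le\ e^{-A_n}+\log_+\frac1{A_n}+\frac1{\log^2T}.$$

This interval has the same width for all sources. To retain good performance on small alphabets we add a second one. It follows the idea in [2] of using the observed support size $\hat S_n$, but it needs no lower bound on the probabilities.

**Proposition 5.** *There is an absolute constant $C_0$ such that for $T\ge3$, $1\le n\le T$ and every PMF $p$, with probability at least $1-T^{-3}$,*
$$|H(\hat p_n)-H_T(p)|\le C_0\bigg(\frac{\hat S_n\log T}n+\sqrt{\frac{\log^3T}n}\bigg).$$

We run Algorithm 1 with the bounds of Proposition 5 when $n<\sqrt m$. When $n\ge\sqrt m$, we use the larger of the two lower bounds and the smaller of the two upper bounds.

**Theorem 6.** *Fix $\eta\in(0,1)$, let $T$ be sufficiently large, and let $2\le K\le T^{1-\eta}$. With these bounds and the deadline (5), Algorithm 1 has the following properties.*

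*(a) For every instance,*
$$R\le\begin{cases}T\big(\theta\log(1/\theta)+O(\theta)\big),&\theta\le1/e,\\ T\big(\log(1+\theta)+\log\log(e+\theta)+O(1)\big),&\theta>1/e.\end{cases}$$

*(b) If every arm has at most $S$ symbols, where $S$ is not known to the player, then the pseudo-regret of [2] satisfies*
$$\sum_i\Big(\max_jH(p_j)-H(p_i)\Big)\mathbb EN_i=O\big((KS+\sqrt{KT})\log^2T\big).$$
*For a fixed such instance it is $O(\log^3T)$, with a constant that depends on the instance.*

Part (a) reflects a simple balance. Exploring each arm $AT/\log T$ times costs about $\log\log T$ per discarded pull, and hence about $T\theta A$ in total. The remaining uncertainty costs about $Te^{-A}$ for large $A$, and about $T\log(1/A)$ for small $A$.

## V. A Matching Lower Bound

We next show that both costs are unavoidable. The construction starts from the classical fact that two different characteristic functions can agree on an interval [22, Ch. XV]. We apply it to the square root of the probability of the observed symbol.

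**Proposition 7.** *Fix $\eta\in(0,1)$ and $W\ge2$. Let $T\to\infty$ with $T^{\eta-1}\le A\le\log\log T$. There are an integer $m$ with $(1-o(1))AT/\log T\le m=o(T)$, priors $\Pi_0,\Pi_1$ on the PMFs over $[T^2]$, and functions $H^{(0)}_t,H^{(1)}_t$ with the following properties.*

*(a) The laws of $m$ samples from $p\sim\Pi_0$ and from $p\sim\Pi_1$ have total variation distance $o(1)$.*

*(b) The function $t\mapsto tH_t^{(j)}$ is convex and vanishes at $0$. For $p\sim\Pi_j$ there is a random variable $\epsilon\ge0$ of mean $O(\log T)$ such that, for all $n\in[T]$,*
$$n\,|H_n(p)-H_n^{(j)}|\le O(n/\log^2T)+\epsilon .$$

*(c) $H_T^{(0)}-H_m^{(0)}\ge(1-o(1))\log\log T$.*

*(d) $H_T^{(1)}-H_T^{(0)}\ge\Gamma(A)-\log^{-2}T$, where $\Gamma$ is a positive function that depends only on $W$ and satisfies*
$$\Gamma(A)\ge e^{-(1+o(1))A}\ \text{ as }A\to\infty,\qquad \Gamma(A)\ge\Big(1-\frac1W-o(1)\Big)\log\frac1A\ \text{ as }A\to0 .$$

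Consider an instance in which all arms are drawn from $\Pi_0$. By (c), it is costly to pull many of them more than $m$ times. By (a) and (d), an arm pulled at most $m$ times could have been a better one. Together with Theorem 6, this gives the main result.

**Theorem 8.** *There are absolute constants $c,C,T_0>0$ such that for all $T\ge T_0$ and $2\le K\le T$,*
$$c\,Tg(\theta)\le R^*(K,T)\le C\,Tg(\theta).$$
*If $T\to\infty$ with $2\le K\le T$, and either $\theta\to0$ or $\theta\to\infty$, then*
$$R^*(K,T)=(1+o(1))\,Tg(\theta).$$
*The upper bounds are attained by deterministic policies. The lower bounds hold even if all arms are known to take values in $[T^2]$.*

*Remark 9.* Knowledge of the horizon is necessary, already for two arms. Let $p_1$ be uniform on $T$ symbols. Let $p_2$ give mass $3/\log T$ to one symbol and spread the rest evenly over $T^2$ others. Since $\Psi(y)=\log y+O(1)$ for large $y$, (2) gives $H_t(p_2)=\log t-4+o(1)$ for $t\in\{T,150T\}$. Also $H_T(p_1)\ge\log T-2$, and $H_{150T}(p_1)\le\log T+o(1)$ by (1). Thus arm 1 is better by at least $1$ at horizon $T$, and arm 2 is better by at least $1$ at horizon $150T$. A policy that does not know the horizon pulls one of them at least $T/2$ times in expectation in the first $T$ rounds. By (3), its regret is at least $T/2-o(T)$ at one of the two horizons.

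## VI. Summary

We determined the minimax regret of the IMAB problem with empirical self-information rewards, a known horizon and arbitrary alphabets. A player who knows nothing about the sources can match the best of them up to $o(T)$ exactly when $K=o(\log T/\log\log T)$. The leading constant was found on both sides of this threshold, and it remains open when $\theta\asymp1$. The results are asymptotic, and the estimator was not tuned for moderate horizons.

## Appendix A. Proofs for Section II

**Proof of Proposition 1.** Sequences of observations with the same table $\mathbf t=(N_{i,x})$ have the same probability $\prod_{i,x}p_i(x)^{N_{i,x}}$. Let $c(\mathbf t)$ be their number. A sequence is determined by its $K$ per-arm subsequences, so $c(\mathbf t)\le e^{\mathcal I}$.

Fix the pull counts and a finite alphabet. The monomials above are then homogeneous of fixed degree in each $p_i$, and hence linearly independent as functions of the instance. For a fair extractor, all strings of a given length must therefore have equally many preimages with table $\mathbf t$. This gives $2^{|\mathbf b|}\le c(\mathbf t)\le e^{\mathcal I}$.

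Conversely, split the sequences with table $\mathbf t$ into blocks whose sizes are distinct powers of two, and output the index of the sequence within its block. This extractor is fair. Given $\mathbf t$, the difference $\log c(\mathbf t)-\mathbb E|\mathbf b|\log2$ is the entropy of the block. Rank the blocks $0,1,\dots$ by decreasing size. Each block is larger than all smaller ones together, so the mean rank is at most $1$, and the entropy is at most $g(1)=\log4$.

Finally, $\mathbb E[e^{\mathcal I}/c(\mathbf t)]$ is a sum of products of multinomial probabilities. For each vector of pull counts these sum to at most one, and there are $\binom{T+K-1}{K-1}$ such vectors. Jensen's inequality completes the proof. ∎

**Proof of Lemma 2.** For integers $b\ge0$,
$$\log(1+b)=\int_0^1\frac{1-(1-v)^b}{\log\frac1{1-v}}\,dv,\qquad\text{so}\qquad\psi(y)=\int_0^1\frac{1-e^{-vy}}{\log\frac1{1-v}}\,dv . \tag{6}$$
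The substitution $u=\tau v$ shows that $\int_0^1\psi(\tau y)\,d\tau=\Psi(y)$, which proves (2).

For $N\sim\mathrm{Poi}(y)$ we have $\psi'(y)=\mathbb E\log(1+\frac1{N+1})$. This is at least $\mathbb E\frac1{N+2}\ge\frac1{y+2}$ and at most $\mathbb E\frac1{N+1}\le\frac1y$. Consequently,
$$0\le s\,h_p'(s)\le\mathbb E\frac2{2+sp(X)}\le1. \tag{7}$$
The convexity follows, and so do the bounds on $H_T-H_t$, because $H_t(p)=\int_0^1h_p(\tau t)\,d\tau$. We also record that
$$0\le\Psi(y)\le\log(1+y),\qquad0\le y\Psi'(y)\le1, \tag{8}$$
and that $\Psi(y)=\log y+O(1)$ for $y\ge1$.

For $y\in[0,1]$ and $k\ge1$, the inequality $1-y\ge e^{-y}(1-y^2)$ gives $0\le e^{-ky}-(1-y)^k\le ky^2e^{-ky}$. Hence, for $q\in[0,1]$,
$$\int_0^1\big|e^{-kvq}-(1-vq)^k\big|\,\frac{dv}v\le\frac1k. \tag{9}$$
By (6) and (9), $|\mathbb E\log(1+\mathrm{Bin}(k,q))-\psi(kq)|\le1/k$. The expected reward of the $n$th pull is $\log n-\mathbb E\log(1+\mathrm{Bin}(n-1,p(X)))$. With (7), this shows that
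$$V_p(n)-V_p(n-1)=h_p(s)+O(1/n),\qquad n\ge2,\ s\in[n-1,n]. \tag{10}$$
Since $V_p(1)=0$ and $\int_0^1h_p=O(1)$, summation proves the last claim. ∎

We will use two extensions, which have the same proof. Formula (2) and the convexity hold with any nonnegative integrable variable in place of $p(X)$. The whole lemma holds for a source with a diffuse part, on which symbols never repeat and $p(X)=0$.

**Proof of Lemma 3.** Let $n_x$ be the counts in the first $n$ samples of arm $i$. Given these samples, the expected reward of its next pull is
$$r_{i,n}=\sum_xp_i(x)\log\frac{n+1}{n_x+1}.$$
Removing $X_{i,l}$ from the counts changes this sum by at most $q/(1+B)$, where $q=p_i(X_{i,l})$ and, given $X_{i,l}$, $B\sim\mathrm{Bin}(n-1,q)$. We have
$$\mathbb E\frac1{(1+B)^2}\le\mathbb E\frac2{(B+1)(B+2)}\le\frac2{n(n+1)q^2}.$$
The Efron–Stein inequality [23] thus gives $\operatorname{Var}r_{i,n}\le2/(n+1)$. Also $r_{i,0}=0$.

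The event $\{N_i>n\}$ is determined by the first $n$ samples of arm $i$, the samples of the other arms and the randomness of the policy. Hence
$$\mathbb E\,\mathcal I-\mathbb E\sum_iV_{p_i}(N_i)=\sum_i\sum_{n=0}^{T-1}\mathbb E\big[\mathbf 1\{N_i>n\}(r_{i,n}-\mathbb Er_{i,n})\big].$$
Since $\sum_{i,n}\mathbb P(N_i>n)=T$, the Cauchy–Schwarz inequality bounds this in absolute value by $\sqrt{2KT\log T}$. Now apply Lemma 2. ∎

## Appendix B. Proofs for Section IV

**Proof of Proposition 4.** Write $A=A_n$. Let $\ell_j(\lambda)=e^{-a\lambda}\mathcal L_j(2a\lambda)$, where $\mathcal L_j$ is the Laguerre polynomial of degree $j$. We use two classical facts [24]: for $\lambda\ge0$ and $|z|<1$,
$$|\ell_j(\lambda)|\le1,\qquad\sum_{j\ge0}\ell_j(\lambda)z^j=\frac{e^{-\sigma(z)\lambda}}{1-z}.$$
For $r>1$ and $\rho=(r-a)/(r+a)$ we have $\sigma(\rho)=r$. Therefore
$$\Big|e^{-r\lambda}-(1-\rho)\sum_{j<J}\rho^j\ell_j(\lambda)\Big|\le\rho^J\le e^{-2aJ/r}. \tag{11}$$

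*Coefficients.* The map $\sigma$ sends the circle $|z|=1-a$ to the circle with diameter $[a^2/(2-a),\,2-a]$. For $|z|=1-a$ we thus have $|1-\sigma|\le1-a^2/2$ and $|1-z|\ge a$. Moreover,
$$(1-a)^{-J}\le e^{aJ+a^2J}\le2a^{10}\sqrt n .$$
Cauchy's estimate gives, for $j<J$,
$$|c_j(b)|\le2a^9\sqrt n\,(1-a^2/2)^b,\qquad\text{and so}\qquad(b+1)|c_j(b)|\le4a^7\sqrt n. \tag{12}$$

Let $B\sim\mathrm{Bin}(k,q)$, so that $\mathbb E(1-\sigma)^B=(1-\sigma q)^k$. For $|z|=1-a$, both $1-\sigma q$ and $e^{-\sigma q}$ have modulus at most $e^{-qa^2/2}$, and they differ by at most $2q^2$. Hence
$$\big|(1-\sigma q)^k-e^{-\sigma kq}\big|\le2kq^2e^{-(k-1)qa^2/2}=O\Big(\frac1{a^4n}\Big).$$
A second use of Cauchy's estimate gives
$$|\mathbb Ec_j(B)-\ell_j(kq)|=O(a^5/\sqrt n),\qquad j<J. \tag{13}$$

*Bias.* Let $X\sim p$ and, given $X$, let $B\sim\mathrm{Bin}(k,p(X))$. By exchangeability, $\mathbb E\hat H_n=\log T-1-\mathbb EF(B)$. With $\lambda=kp(X)$ and $r=uT/k$, (2) yields
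$$\mathbb E\hat H_n-H_T(p)=\int_0^{1\wedge A}\mathbb E\big[\phi_r(B)-e^{-r\lambda}\big]\nu(u)\,du+\int_{1\wedge A}^1\mathbb E\big[1-e^{-r\lambda}\big]\nu(u)\,du .$$
The second integral lies in $[0,\log_+(1/A)]$. In the first, the range $r\le1$ contributes at most $1/k$ in absolute value, by (9). The range $r>1$ has $\nu$-measure at most $\log T$. By (11) and (13), its contribution is at most
$$\int_0^{1\wedge A}e^{-A/u}\,\frac{du}u+O(n^{-1/2})\le e^{-A}+O(n^{-1/2})$$
in absolute value. For large $T$, the terms $1/k$ and $O(n^{-1/2})$ total at most $a^2/2$.

*Concentration.* The part of $F$ with $r\le1$ vanishes at $b=0$. Between $b$ and $b+1$ it increases by at most $\int_0^1(1-r)^b\,dr=1/(b+1)$. It therefore contributes $O(\log T)$ to each increment of $b\mapsto bF(b-1)$. By (12), the part with $r>1$ contributes at most $(1+8a^7\sqrt n)\log T$. Changing one sample thus changes $\hat H_n$ by $O(a^6/\sqrt n)$. McDiarmid's inequality [23] gives
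$$\mathbb P\big(|\hat H_n-\mathbb E\hat H_n|>a^2/2\big)\le2e^{-\Omega(\log^8T)}\le T^{-3}.\qquad∎$$

**Proof of Proposition 5.** Let $s_n=\mathbb E\hat S_n$. Then $s_n\ge1$ and $s_n\ge\frac12\sum_x(1\wedge np(x))$. By (7),
$$0\le s\,h_p'(s)\le1\wedge\frac{4s_n}{s\wedge n}.$$
It follows that both $h_p(T)-h_p(n)$ and
$$h_p(T)-H_T(p)=\frac1T\int_0^Ts\,h_p'(s)\,ds$$
are $O(s_n\log T/n)$. By (10), $h_p(n)=\mathbb EH(\hat p_n)+O(1/n)$, and this also holds for $n=1$.

Changing one sample changes $H(\hat p_n)$ by $O(\log T/n)$ and $\hat S_n$ by at most $1$. By McDiarmid's inequality, with probability at least $1-T^{-3}$ they are within $O(\sqrt{\log^3T/n})$ and $O(\sqrt{n\log T})$ of their respective means. Combining these bounds proves the claim. ∎

**Proof of Theorem 6.** For large $T$ we have $\sqrt m\ge T^{\eta/3}$ and $Km\le T$. With probability at least $1-2T^{-2}$, all the confidence bounds are valid. The complementary event has a negligible effect on either claim, so we work on this event.

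An arm with $\Delta_i=0$ is never deactivated. Suppose that all intervals in pass $n$ have width at most $w$. Then every arm that survives the pass has gap at most $2w$, and the leader has gap at most $w$.

*(a)* For $n\ge\sqrt m$ we have $A_n\asymp n\log T/T$, and the widths are at most
$$w_n=2e^{-A_n}+\log_+\frac1{A_n}+\frac2{\log^2T}\le\log_+\frac T{n\log T}+O(1).$$
We bound the summands of (4). The last leader contributes at most $Tw_m+(K-1)m$, since $N\log(T/N)\le T-N$.

Every other arm has $N_i\le m$. If $N_i<\sqrt m+1$, it contributes $O(\sqrt m\log T)=O(m)$, because $\Delta_i\le\log(1+T)$ by (2) and (8). Otherwise it survived pass $N_i-1$, so $\Delta_i\le2w_{N_i-1}$. Using $N_i\log(m/N_i)\le m$, we obtain
$$R\le(K-1)m\Big(\log\frac Tm+2\log_+\frac T{m\log T}+O(1)\Big)+Tw_m+O\Big(\frac T{\log^2T}\Big). \tag{14}$$

Let $\theta\le1/e$. Then $1\le\log(1/\theta)\le\log\log T$ and $m\ge T/\log T$. The first term of (14) is at most $T\theta\log(1/\theta)+O(T\theta)$. Also,
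$$A_m\ge\Big(1-O\Big(\frac{\log\log T}{\log T}\Big)\Big)\log\frac1\theta\ge\log\frac1\theta-o(1),$$
so $w_m=O(\theta)$. This proves the first bound.

Let $\theta>1/e$. Then $\log(T/m)\le\log(K\log T)$, so the first term of (14) is $O(T)$. Since $K\le2\theta\log T/\log\log T$,
$$\frac T{m\log T}\le\frac{2\theta\log(K\log T)}{\log\log T}\le2\theta\big(2+\log_+(2\theta)\big).$$
Inserting this into the bound on $w_m$ proves the second bound.

*(b)* By (1) and Lemma 2, $|H(p_i)-H_T(p_i)|=O(S\log T/T)$. By Proposition 5, an arm that survives pass $n$ therefore satisfies
$$\max_jH(p_j)-H(p_i)=O\Big(\frac{S\log T}n+\sqrt{\frac{\log^3T}n}\Big). \tag{15}$$
An arm pulled only once contributes at most $\log S$ to the pseudo-regret. Every other arm except the last leader contributes $O(S\log T+\sqrt{N_i\log^3T})$. These terms total $O(KS\log T+\sqrt{KT\log^3T})$. For the last leader, (15) with $n=m\ge T/(K\log T)$ gives a contribution of $O((KS+\sqrt{KT})\log^2T)$.

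For a fixed instance, (15) shows that all arms of suboptimal entropy are deactivated within $O(\log^3T)$ passes. For large $T$ this is fewer than $m$. ∎

## Appendix C. Proofs for Section V

**Proof of Proposition 7.** Let $a=1/\log T$. Define $M>1$, $\beta$ and $m$ by
$$\beta=\log M+4\log\log T,\qquad\beta M=AT,\qquad m=\lfloor M-M^{3/4}\rfloor .$$
For large $T$ we have $T^{\eta/2}\le M\le T$. Hence $a\beta\asymp1$ and $\beta\le(1+o(1))\log T$, which gives the stated bounds on $m$.

*Two mixing laws.* Let $\xi_0$ have the Fejér density $(1-\cos W\xi)/(\pi W\xi^2)$. Let $\xi_1$ equal $0$ with probability $1-1/W$, and otherwise have the density $(1-\cos\xi)/(\pi\xi^2)$. Their characteristic functions are
$$\varphi_0(\omega)=\Big(1-\frac{|\omega|}W\Big)_+,\qquad\varphi_1(\omega)=1-\frac{|\omega|\wedge1}W .$$
The difference $\delta=\varphi_1-\varphi_0$ vanishes for $|\omega|\le1$, equals $(|\omega|-1)/W$ for $1\le|\omega|\le W$, and equals $1-1/W$ beyond.

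Put $Y_j=\xi_j^2/(4\beta)$, and let $\mathcal N$ be standard normal. For $s>0$ we have $\mathbb Ee^{-sY_j}=\mathbb E\varphi_j(\mathcal N\sqrt{s/(2\beta)})$. Thus
$$D(s):=\mathbb Ee^{-sY_1}-\mathbb Ee^{-sY_0}=\mathbb E\,\delta\Big(\mathcal N\sqrt{\frac s{2\beta}}\Big)=\sqrt{\frac\beta{\pi s}}\int_{\mathbb R}e^{-\beta\omega^2/s}\delta(\omega)\,d\omega . \tag{16}$$
In particular, $D$ is nonnegative and increasing on $(0,\infty)$. By analytic continuation, the last expression is valid for $\operatorname{Re}s>0$.

If $|z|\le1+a$, then $s=1+2a-z$ lies in the disc with diameter $[a,2+3a]$. There $|s|\ge a$ and $\operatorname{Re}(1/s)\ge1/(2+3a)$. Since $\delta$ vanishes on $[-1,1]$ and $a\beta\asymp1$,
$$|D(1+2a-z)|\le\sqrt{\frac\beta{\pi a}}\cdot\frac{2+3a}\beta\,e^{-\beta/(2+3a)}=O(e^{-\beta/2}),\qquad|z|\le1+a. \tag{17}$$

Define probability measures on $[0,\infty)$ by
$$\mu_j(d\lambda)=e^{-2a\lambda}\,\mathbb P(Y_j\in d\lambda)+\gamma_j\,ae^{-a\lambda}\,d\lambda,\qquad\gamma_j=1-\mathbb Ee^{-2aY_j}.$$
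Then $\gamma_0-\gamma_1=D(2a)$ and $\mu_j([y,\infty))\le2e^{-ay}$. Also $\gamma_0=\mathbb E\big[1\wedge(|\mathcal N|\sqrt{a/\beta}/W)\big]\asymp a$. We set
$$H_t^{(j)}=\log t-1-\int\Psi(t\lambda/M)\,\mu_j(d\lambda).$$

*The priors.* Let $\{\lambda_l\}$ be a Poisson process on $(0,\infty)$ with intensity $M\mu_j(d\lambda)/\lambda$, and put
$$Z=\mu_j(\{0\})+\frac1M\sum_l\lambda_l .$$
Then $\mathbb EZ=1$, and $Z>0$ almost surely because the intensity has infinite mass. Let $q$ be the source with atoms of probabilities $\lambda_l/(MZ)$ and a diffuse part of mass $\mu_j(\{0\})/Z$. Give every atom an independent uniform label in $[T^2]$, and spread the diffuse mass evenly over $[T^2]$. The law of the resulting PMF $p$ is $\Pi_j$. Using a Poisson number of atoms to obtain independence is a known device; see, e.g., [25].

*Proof of (a).* Given $q$, draw $\mathrm{Poi}(MZ)$ samples from it. Atom $l$ then appears $\mathrm{Poi}(\lambda_l)$ times, independently of the others, and the diffuse part gives $\mathrm{Poi}(M\mu_j(\{0\}))$ singletons. Let $\Phi_k$ be the number of symbols seen exactly $k$ times. By the marking theorem [26], the variables $\Phi_1,\Phi_2,\dots$ are unconditionally independent and Poisson, with means $Mf_j(k-1)/k$, where
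$$f_j(k)=\int\frac{e^{-\lambda}\lambda^k}{k!}\,\mu_j(d\lambda).$$
The difference $f_1(k)-f_0(k)$ is the coefficient of $z^k$ in $D(1+2a-z)$, minus $D(2a)\,a(1+a)^{-k-1}$. By (17) and Cauchy's estimate,
$$|f_1(k)-f_0(k)|=O\big(e^{-\beta/2}(1+a)^{-k}\big).$$
The exponential part of $\mu_0$ gives $f_0(k)\ge\gamma_0a(1+a)^{-k-1}$. The relative entropy of $\mathrm{Poi}(y')$ with respect to $\mathrm{Poi}(y)$ is at most $(y'-y)^2/y$. Hence the relative entropy between the two laws of $(\Phi_k)$ is at most
$$M\sum_{k\ge0}\frac{(f_1(k)-f_0(k))^2}{f_0(k)}=O\big(Me^{-\beta}a^{-3}\big)=O(a).$$

Under either prior, the labelled sample is obtained from $(\Phi_k)$ in the same way. One chooses a uniform partition of the sample positions with these block sizes, and gives the blocks independent uniform labels. By Pinsker's inequality, the two labelled samples have total variation distance $o(1)$.

The sample size has mean $M$ and variance $M+M\int\lambda\,d\mu_j=O(M\log T)$. It is therefore at least $m$ with probability $1-o(1)$. Keeping the first $m$ symbols proves (a).

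*Proof of (b).* The convexity follows from the extension of Lemma 2. Consider $Z$ and, for $n\in[T]$, the sums
$$\Sigma_n=\frac1M\sum_l\lambda_l\Psi(n\lambda_l/M),\qquad\mathbb E\Sigma_n=\int\Psi(n\lambda/M)\,d\mu_j=O(\log T).$$
By the tail bound on $\mu_j$, a point above $\log^3T$ exists only with superpolynomially small probability. Such points also contribute a superpolynomially small amount to the means. The other summands are $O(\log^4T/M)$.

Bernstein's inequality states that a Poisson sum with summands in $[0,b]$ and mean $\mu$ deviates from $\mu$ by more than $y$ with probability at most $2\exp(-y^2/(2b(\mu+y)))$. Take $y=\log^{-3}T$. Outside an event of probability $O(T^{-2})$, the variable $Z$ and all the $\Sigma_n$ are then within $2\log^{-3}T$ of their means. Since
$$H_n(q)=\log n-1-\sum_l\frac{\lambda_l}{MZ}\Psi\Big(\frac{n\lambda_l}{MZ}\Big),$$
(8) gives $|H_n(q)-H_n^{(j)}|=O(\log^{-2}T)$ for all $n\in[T]$. On the exceptional event, this difference is $O(\log T)$.

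Labelling can only add coincidences, so $0\le V_q(n)-V_p(n)\le V_q(T)-V_p(T)$. Each added coincidence between two samples lowers the total reward by at most $1$, and their expected number is at most $\binom T2/T^2$. Thus $\mathbb E[V_q(T)-V_p(T)]\le1$. Applying the last claim of Lemma 2 to $p$ and $q$ proves (b).

*Proof of (c).* We have $TY_0/M=\xi_0^2/(4A)$ and $\mathbb E\log(1+\xi_0^2)<\infty$. By (8) and Jensen's inequality,
$$\int\Psi(T\lambda/M)\,d\mu_0\le\mathbb E\log\Big(1+\frac{\xi_0^2}{4A}\Big)+\gamma_0\log\Big(1+\frac T{aM}\Big)\le\log\Big(1+\frac1A\Big)+O(1).$$
Since $H_m^{(0)}\le\log M-1$ and $T/M=\beta/A$,
$$H_T^{(0)}-H_m^{(0)}\ge\log\frac\beta{1+A}-O(1)=(1-o(1))\log\log T .$$

*Proof of (d).* For $s>0$,
$$\int e^{-s\lambda}\,(\mu_1-\mu_0)(d\lambda)=D(s+2a)-\frac{a\,D(2a)}{a+s}\ge\big(D(s)-D(2a)\big)_+ .$$
The difference $H_T^{(1)}-H_T^{(0)}$ is the integral of the left side, at $s=uT/M$, against $\nu(u)\,du$. Restrict this integral to $u\ge A\wedge\frac12$. By (16) and (17),
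$$H_T^{(1)}-H_T^{(0)}\ge\Gamma(A)-O(e^{-\beta/2}\log T),\qquad\Gamma(A):=\int_{A\wedge\frac12}^1\mathbb E\,\delta\Big(\mathcal N\sqrt{\frac u{2A}}\Big)\nu(u)\,du .$$
The error is below $\log^{-2}T$ for large $T$.

As $A\to\infty$, fix a small $\varepsilon>0$. Keep only $u\ge1-\varepsilon$ and the event $|\mathcal N|\sqrt{u/(2A)}\ge1+\varepsilon$, on which $\delta\ge\varepsilon/W$. The Gaussian tail gives
$$\Gamma(A)\ge\exp\Big(-(1+o(1))\frac{(1+\varepsilon)^2}{1-\varepsilon}A\Big),$$
and $\varepsilon$ is arbitrary.

As $A\to0$, keep only $A\log(1/A)\le u\le1/\log(1/A)$. Uniformly on this range, the expectation tends to $1-1/W$ and $u\nu(u)\to1$. This gives the second estimate. ∎

**Proof of Theorem 8.** By passing to subsequences, it suffices to consider $T\to\infty$ such that both $\log K/\log T$ and $\theta$ converge, the latter in $[0,\infty]$. Note that $g(\theta)\sim\theta\log(1/\theta)$ as $\theta\to0$, and $g(\theta)\sim\log\theta$ as $\theta\to\infty$.

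Suppose first that $K\le T^{1-\eta}$ for a fixed $\eta>0$. Theorem 6(a) gives the upper bounds. For the lower bounds, fix a policy and apply Proposition 7, with $A$ chosen below. Write
$$\Lambda=H_T^{(0)}-H_m^{(0)},\qquad\Delta=H_T^{(1)}-H_T^{(0)}.$$
Both will be positive for large $T$. Let $R'$ be the worst-case regret of the policy on the alphabet $[T^2]$, plus a sufficiently large multiple of $T/\log^2T$. The added term is $o(Tg(\theta))$, and it absorbs the errors in (3) and in Proposition 7(b).

Let $\mathbb P_0$ describe the game in which all PMFs are drawn independently from $\Pi_0$. Let $\mathbb P_i$ be the same, except that $p_i\sim\Pi_1$. Put
$$\alpha=\frac1K\sum_i\mathbb P_0(N_i\le m).$$

The function $G(t)=t(H_T^{(0)}-H_t^{(0)})$ is concave and vanishes at $0$ and $T$. Hence $G\ge0$ on $[0,T]$, and $G(n)\ge m\Lambda(1-n/T)$ for $m\le n\le T$. Averaging (3) under $\mathbb P_0$ and using $\sum_iN_i=T$ gives
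$$R'\ge\mathbb E_0\sum_iG(N_i)\ge m\Lambda\big(K(1-\alpha)-1\big). \tag{18}$$

Next, average (3) under $\mathbb P_i$. Convexity gives $H_t^{(j)}\le H_T^{(j)}$ for $t\le T$, so
$$R'\ge\Delta\,\mathbb E_i(T-N_i)\ge\Delta(T-m)\,\mathbb P_i(N_i\le m).$$
The event $\{N_i\le m\}$ depends on arm $i$ only through its first $m$ samples. By Proposition 7(a), its probabilities under $\mathbb P_i$ and $\mathbb P_0$ differ by $o(1)$, uniformly in $i$. Averaging over $i$,
$$R'\ge\Delta(T-m)(\alpha-o(1)). \tag{19}$$

Eliminate $\alpha$ from (18) and (19). Since $m=o(T)$ and $(K-1)m\Lambda\ge(1-o(1))TA\theta$, we obtain
$$R'\ge(1-o(1))\,T\Big(\frac1{A\theta}+\frac K{(K-1)\Delta}\Big)^{-1}. \tag{20}$$
We now choose $A$.

* If $\theta\to0$, take $W=2$ and $A=(1-\varepsilon)\log(1/\theta)$ for a fixed $\varepsilon\in(0,1)$. Then $A\le\log\log T$, and eventually $\Delta\ge\theta^{1-\varepsilon/2}$, so $A\theta/\Delta\to0$. Thus $R'\ge(1-\varepsilon-o(1))T\theta\log(1/\theta)$, and $\varepsilon$ is arbitrary.
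* If $\theta$ has a finite positive limit, take $W=2$ and $A=1$. Then $\Delta\ge\Gamma(1)-o(1)$, and so $R'=\Omega(T)$.
* If $\theta\to\infty$, take $A=(\log\theta)^2/\theta$, which is at least $1/K\ge T^{\eta-1}$. Then $K\to\infty$, $A\theta=(\log\theta)^2$ and $\Delta\ge(1-1/W-o(1))\log\theta$. Thus $R'\ge(1-1/W-o(1))T\log\theta$, and $W$ is arbitrary.

It remains to treat $\log K/\log T\to1$, where $g(\theta)\sim\log T$. Every policy has $R\le T\log T$, which is the required upper bound. For the lower bound, note that the minimax regret is nondecreasing in $K$. Indeed, a player with fewer arms can simulate additional constant arms, whose rewards are zero, and spend the saved rounds on any real arm at the end. Comparing with $\lfloor T^{1-\eta}\rfloor$ arms gives $R^*(K,T)\ge(1-\eta-o(1))T\log T$ for every $\eta\in(0,1)$. ∎

## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

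[2] N. Weinberger and M. Yemini, "Multi-armed bandits with self-information rewards," *IEEE Trans. Inf. Theory*, 2023; arXiv:2209.02211.

[3] L. Tran-Thanh and J. Y. Yu, "Functional bandits," arXiv:1405.2432.

[4] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz and N. Weinberger, "Maximal-capacity discrete memoryless channel identification," arXiv:2401.10204.

[5] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Struct. Algorithms*, 2001.

[6] L. Paninski, "Estimation of entropy and mutual information," *Neural Comput.*, 2003.

[7] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," *STOC*, 2011.

[8] J. Jiao, K. Venkat, Y. Han and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2015.

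[9] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[10] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, 1972.

[11] G. Seroussi and M. J. Weinberger, "Optimal algorithms for universal random number generation from finite memory sources," arXiv:1412.2192.

[12] H. Heidari, M. Kearns and A. Roth, "Tight policy regret bounds for improving and decaying bandits," *IJCAI*, 2016.

[13] A. M. Metelli, F. Trovò, M. Pirola and M. Restelli, "Stochastic rising bandits," *ICML*, 2022.

[14] S. Bubeck, D. Ernst and A. Garivier, "Optimal discovery with probabilistic expert advice: Finite time analysis and macroscopic optimality," *J. Mach. Learn. Res.*, 2013.

[15] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, 1956.

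[16] A. Orlitsky, A. T. Suresh and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci.*, 2016.

[17] G. Valiant and P. Valiant, "Instance optimal learning of discrete distributions," *STOC*, 2016.

[18] Y. Hao and A. Orlitsky, "Data amplification: Instance-optimal property estimation," *ICML*, 2020.

[19] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[20] S. Jana, Y. Polyanskiy and Y. Wu, "Extrapolating the profile of a finite population," *COLT*, 2020.

[21] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[22] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[23] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

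[24] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

[25] A. Adibi and P. Krysta, "Optimal Rényi and logarithmic additive functional entropy estimation," arXiv:2610.28999.

[26] J. F. C. Kingman, *Poisson Processes*, Oxford Univ. Press, 1993.
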